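\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cH{\mathcal{H}}
\def\ve{\varepsilon}
\def\ov{\overline}
\def\qed{\hfill$\square$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf On the Continuity of the Slicing Cost for Rough Planar Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies how the minimum slicing cost of a bounded open planar set depends on the set. For any two nested sets, with no regularity assumption, the difference of the costs is estimated by the area of an explicit boundary layer. Among sets whose complements have a uniformly bounded number of components, this yields continuity w.r.t.\ the Hausdorff distance of the boundaries plus the area of the symmetric difference. In this class, at sets bounded by finitely many rectifiable curves, the dependence is H\"older with optimal exponent $1/2$. The continuity theorem of Bressan, Chiri and Marchini for strongly Lipschitz domains is extended to all sets whose boundary has zero area and whose inner boundary has zero length. These include all Jordan domains with boundary of zero area.
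\end{abstract}

\section{Introduction}

We study the value function of a geometric optimization problem in the plane. A bounded open set $G$ is swept by a growing family of subsets, and at each time one pays for the length of the front inside $G$. Throughout the paper, $|E|$ is the area of a set $E$, $P(E;G)$ is its perimeter relative to $G$, and $\cH^1$ is the 1-dimensional Hausdorff measure.

\begin{definition}
Let $G\subset\R^2$ be a bounded open set, with area $T$. A {\bf slicing} of $G$ is an increasing family of measurable sets $\Omega(t)\subseteq G$ such that $|\Omega(t)|=t$ for all $t\in[0,T]$.
\end{definition}

\begin{itemize}
\item[{\bf (OSP)}] {\bf Optimal Slicing Problem.} {\it Find a slicing of $G$ with the least cost
$$J(\Omega)~\doteq~\int_0^T P\bigl(\Omega(t);G\bigr)\,dt.$$}
\end{itemize}

The minimum $V(G)$ is the {\bf slicing cost} of $G$. One obtains the same infimum using $\cH^1(G\cap\partial\Omega(t))$ as integrand; see the Appendix. The problem arises as a limit of eradication problems for a population confined to an island \cite{B,BMS}.

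We write $B(A,r)$ for the open $r$-neighborhood of a set $A$, and
$$d_G(x)\doteq\hbox{dist}(x,\R^2\setminus G),\qquad\qquad G_s\doteq\{x\,;~d_G(x)>s\}.$$
We say that $V$ is {\bf continuous at} $G$ if $V(G')\to V(G)$ as $r\to0$, uniformly over all open sets $G'$ such that
\begin{equation}\label{near}
G_r~\subseteq~G'~\subseteq~B(G,r).
\end{equation}
Bressan, Chiri and Marchini \cite[Theorem 4.1]{BCM} proved that $V$ is continuous at every strongly Lipschitz domain. They deform the domain along a vector field transversal to the boundary, a tool which is not available for cusps, slits or fractal curves.

The present paper gives an estimate valid for all bounded open sets. It involves the following quantity, which combines Hausdorff distance and Hausdorff content.

\begin{definition}\label{d:gap}
Let $G\subseteq G'$ be bounded open sets. The {\bf gap} $\rho(G,G')$ is the infimum of the sums $r_1+\cdots+r_m$ over all finite coverings
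\begin{equation}\label{cover}
\partial G~\subset~B(K_1,r_1)\cup\cdots\cup B(K_m,r_m),
\end{equation}
where each $K_j$ is either a connected subset of $\R^2\setminus G'$ or a single point of $\R^2$.
\end{definition}

Our main result, Theorem~\ref{t:main}, states that
\begin{equation}\label{main}
0~\le~V(G')-V(G)~\le~75\,\ell\,\bigl|G'\setminus G_s\bigr|,
\qquad \ell\doteq|G'|^{1/2},\quad s\doteq\sqrt{\ell\,\rho(G,G')}.
\end{equation}
The square root in the width $s$ is optimal. We derive two continuity theorems.

\begin{itemize}
\item Among all bounded open sets whose complement has at most $m$ components, $V$ is continuous w.r.t.\ the distance $d_H(\partial G,\partial G')+|G\,\Delta\,G'|$, where $d_H$ is the Hausdorff distance. The modulus is explicit. It is H\"older with exponent $1/2$ when $\partial G$ is a finite union of rectifiable curves (Corollary~\ref{c:haus}), and this exponent cannot be improved.

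\item $V$ is continuous at $G$, in the sense of (\ref{near}), if $|\partial G|=0$ and $\cH^1$-a.e.\ point of $\partial G$ lies on the boundary of some component of $\R^2\setminus\ov G$. This contains the theorem in \cite{BCM}. When $\partial G$ is a finite union of rectifiable curves, the condition is necessary and sufficient for continuity at all intersections of $G$ with discs (Theorem~\ref{t:cont}).
\end{itemize}

A bound on the number of complementary components is a classical hypothesis in planar shape optimization. It was used by \v{S}ver\'ak \cite{S} for the Dirichlet problem, and in \cite{BV,CD,DEP} for qualitative stability of Neumann problems. Quantitative estimates for Neumann eigenvalues on Reifenberg flat domains are given in \cite{LMS}. Koskela and Zhang \cite{KZ} proved that $C^\infty(\R^2)$ is dense in $W^{1,1}$ of a Jordan domain; see \cite{KRZ} for the consequences in $BV$. We share their plan of keeping a function unchanged on a core and rebuilding it near the boundary. Here the rebuilding is done on each slice, by a dimension count for cycles mod~2, which yields a rate and allows any number of holes.

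Section~\ref{s:2} reduces the comparison of two costs to an extension problem for a single set, which is solved in Section~\ref{s:3}. The continuity theorems are proved in Section~\ref{s:4}. Section~\ref{s:5} gives better rates for domains without bottlenecks, such as the von Koch snowflake. Counterexamples are collected in Section~\ref{s:6}. The conjecture in \cite{BCM}, that the disc maximizes $V$ for given area, is not addressed.

\section{Properties of optimal slicings}\label{s:2}

Standard facts on $BV$ functions are taken from \cite{AFP}. Measurable sets are identified up to null sets. Slicings of $G$ correspond, through $\Omega(t)=\{u<t\}$, to functions $u:G\to[0,T]$ with $|\{u<t\}|=t$ for all $t\in[0,T]$. We call $u$ the {\bf arrival time}. By the coarea formula, $J(\Omega)=|Du|(G)$.

\begin{lemma}\label{l:int}
Let $E\subseteq F\subseteq G$ have finite perimeter in $G$, and set $a\doteq|F\setminus E|$. There is an increasing family of sets $E\subseteq W(t)\subseteq F$, with $|W(t)|=t$, such that
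\begin{equation}\label{trap}
\int_{|E|}^{|F|}P\bigl(W(t);G\bigr)\,dt~\le~a\,\frac{P(E;G)+P(F;G)}2+a^{3/2}.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Let $A\doteq F\setminus E$. For a unit vector ${\bf e}$, consider the half planes $\Pi_z\doteq\{\langle{\bf e},x\rangle<z\}$ and define
$$W_z^+\doteq E\cup(A\cap\Pi_z),\qquad W_z^-\doteq E\cup(A\setminus\Pi_z),\qquad w(z)\doteq\cH^1(A\cap\partial\Pi_z).$$
If $0\le\varphi\le1$ is Lipschitz, the total variations of $\varphi{\bf 1}_F+(1-\varphi){\bf 1}_E$ and $\varphi{\bf 1}_E+(1-\varphi){\bf 1}_F$ in $G$ add up to at most $P(E;G)+P(F;G)+2\int_A|\nabla\varphi|$. Approximating ${\bf 1}_{\Pi_z}$ by linear ramps, at every Lebesgue point of $w$ we get
\begin{equation}\label{two}
P(W_z^+;G)+P(W_z^-;G)~\le~P(E;G)+P(F;G)+2w(z).
\end{equation}
The areas of $W_z^\pm$ vary at rate $\pm w(z)$. Once they are parameterized by area, one of the two families thus has cost at most $\frac a2\bigl(P(E;G)+P(F;G)\bigr)+\int w^2dz$.

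By polar coordinates, the average of $\int w^2dz$ over all directions is
$\frac1\pi\int_A\int_A|x-y|^{-1}dx\,dy$. By the Riesz rearrangement inequality \cite[Theorem 3.7]{LL}, for given area this is largest for a disc, where it equals $\frac{16}3(a/\pi)^{3/2}\le a^{3/2}$. A suitable direction therefore yields (\ref{trap}). \qed

Taking $E=\emptyset$ and $F=G$, we find
\begin{equation}\label{univ}
V(G)~\le~|G|^{3/2}.
\end{equation}
Optimal slicings exist, by compactness in $BV_{loc}(G)$ and lower semicontinuity, applied to the arrival times. Clearly $V(\lambda G)=\lambda^3V(G)$. Moreover, $V$ is countably subadditive on disjoint open sets, since these can be sliced one after another.

The next lemma refines the monotonicity proved in \cite[Lemma 4.1]{BCM}.

\begin{lemma}\label{l:mon}
Let $H\subseteq G$ be bounded open sets. Let $\Omega$ be an optimal slicing of $G$ with arrival time $u$, and set $p(t)\doteq P(\Omega(t);G)$. Call $t(\tau)$ the first time when $|\Omega(t)\cap H|=\tau$, and $E_\tau\doteq\Omega(t(\tau))$. Then $\int_0^{|H|}P(E_\tau;G)\,d\tau\le V(G)$, and
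\begin{equation}\label{mon}
V(G)-V(H)~\ge~\int_0^{|H|}P(E_\tau;G\setminus H)\,d\tau+\int_{G\setminus H}p(u(x))\,dx~\ge~0.
\end{equation}
In addition, $V(G_r)\to V(G)$ as $r\to0$.
\end{lemma}

\noindent{\bf Proof.} The functions $t(\cdot)$ on $[0,|H|]$ and $u$ on $H$ have the same distribution. Hence
$$V(G)~=~\int_Gp(u)\,dx~=~\int_0^{|H|}P(E_\tau;G)\,d\tau+\int_{G\setminus H}p(u)\,dx.$$
Since $\tau\mapsto E_\tau\cap H$ is a slicing of $H$, both inequalities follow.

Next, extend by zero the optimal arrival times of the sets $G_r$. Along a sequence $r\to0$ they converge in $L^1(G)$. The limit $v$ is an arrival time for $G$, and $|Dv|(G)\le\lim V(G_r)\le V(G)$. \qed

\begin{lemma}\label{l:sup}
Every optimal slicing of $G$ satisfies $P(\Omega(t);G)\le3|G|^{1/2}$ for all $t$.
\end{lemma}

\noindent{\bf Proof.} We use a level set argument of De Giorgi type. The function $p(t)=P(\Omega(t);G)$ is lower semicontinuous and vanishes at $0$ and $T$. For $\lambda\ge0$, the set $\{p>\lambda\}$ is thus a disjoint union of open intervals, with $p\le\lambda$ at their endpoints. On one such interval, of length $a$, optimality and Lemma~\ref{l:int} give $\int(p-\lambda)\,dt\le a^{3/2}$. Summing over the intervals, for a.e.\ $\lambda$ we obtain
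$$y(\lambda)~\doteq~\int_0^T(p-\lambda)_+\,dt~\le~\bigl(\hbox{meas}\{p>\lambda\}\bigr)^{3/2}~=~\bigl(-y'(\lambda)\bigr)^{3/2}.$$
Hence $(y^{1/3})'\le-1/3$ as long as $y>0$. Since $y(0)\le T^{3/2}$, it follows that $y(3\sqrt T)=0$. The open set $\{p>3\sqrt T\}$ has measure zero, so it is empty. \qed

Now let $G\subseteq G'$ be bounded open sets, and fix a measurable core $\Sigma\subseteq G$. The {\bf extension cost} of a set $E\subseteq G$ is
$$\psi_\Sigma(E)~\doteq~\min\bigl\{P(F;G')\,;~F\subseteq G',~F\cap\Sigma=E\cap\Sigma\bigr\}.$$
By compactness in $BV_{loc}(G')$, the minimum is attained and $\psi_\Sigma$ is lower semicontinuous in $L^1$.

\begin{lemma}\label{l:tr}
Let $\Omega$ be a slicing of $G$ with $\psi_\Sigma(\Omega(t))\le\Lambda$ for all $t$. Then
$$V(G')~\le~\int_0^T\psi_\Sigma\bigl(\Omega(t)\bigr)\,dt+\bigl(\Lambda+|G'|^{1/2}\bigr)\,|G'\setminus\Sigma|.$$
\end{lemma}

\noindent{\bf Proof.} {\bf 1.} Fix $k\ge1$ and set $h\doteq T/k$. By averaging, there is $\theta\in\,]0,h[$ such that the times $t_i\doteq\theta+(i-1)h$ and the values $\psi_i\doteq\psi_\Sigma(\Omega(t_i))$ satisfy
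$$h\sum_{i=1}^k\psi_i~\le~\int_0^T\psi_\Sigma(\Omega(t))\,dt.$$
Let $F_i$ be a minimizer for $\psi_i$. The sets $F_i\cap F_{i+1}$ and $F_i\cup F_{i+1}$ are admissible for $\psi_i$ and $\psi_{i+1}$ respectively, and their perimeters add up to at most $\psi_i+\psi_{i+1}$. Hence both are minimizers. Taking successive unions, we can assume $F_1\subseteq\cdots\subseteq F_k$. Set $F_0=\emptyset$, $F_{k+1}=G'$ and $\psi_0=\psi_{k+1}=0$.

\step2 The numbers $b_i\doteq|(F_{i+1}\setminus F_i)\setminus\Sigma|$ have sum $b\doteq|G'\setminus\Sigma|$, and $|F_{i+1}\setminus F_i|\le h+b_i$. Joining consecutive sets by Lemma~\ref{l:int} and using Minkowski's inequality, we get
\begin{align*}
V(G')&\le~\sum_{i=0}^k(h+b_i)\frac{\psi_i+\psi_{i+1}}2+\sum_{i=0}^k(h+b_i)^{3/2}\\
&\le~h\sum_{i=1}^k\psi_i+\Lambda b+\bigl((k+1)^{2/3}h+b\bigr)^{3/2}.
\end{align*}
We conclude by letting $k\to\infty$, since $b^{3/2}\le|G'|^{1/2}b$. \qed

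\section{Extension of a single slice}\label{s:3}

To extend a set from $G$ to $G'$, we prolong its boundary arcs until they reach the sets $K_j$ in (\ref{cover}). Each prolongation is short, but there is no bound on their number. We show that all but a controlled number of them can be discarded, without changing the set on the core.

We write $\psi_s$ for the extension cost with core $\Sigma=G_s$. By compactness, $\psi_s(E)$ is jointly lower semicontinuous in $(s,E)$. For $\sigma\le s$, call $N(\sigma,s)$ the number of components of $G_\sigma$ which meet $G_s$.

\begin{lemma}\label{l:ext}
Let $G\subseteq G'$ be bounded open sets and let $\rho>\rho(G,G')$. Let $E\subseteq G$ have finite perimeter in $G$.
\begin{itemize}
\item[(i)] If $4\rho\le\sigma\le s$, then
\begin{equation}\label{ext1}
\psi_s(E)~\le~P(E;G)+4\rho\left(1+N(\sigma,s)+\frac{P(E;G)}\sigma\right).
\end{equation}
\item[(ii)] Let $\kappa\ge1$ and assume $N(\sigma,\kappa\sigma)\le1$ for all $\sigma\ge4\rho$. Call $\mu$ the probability measure $4\rho\,\sigma^{-2}d\sigma$ on $[4\rho,\infty[\,$. Then
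\begin{equation}\label{ext2}
\int\psi_{\kappa\sigma}(E)\,d\mu(\sigma)~\le~P(E;G)+3\int\sigma\,N(\sigma,\kappa\sigma)\,d\mu(\sigma).
\end{equation}
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} {\bf 1.} Choose a covering (\ref{cover}) with $\sum r_j\le\rho$. We can assume that each $K_j$ is closed and each $B(K_j,r_j)$ meets $\partial G$. Set
$$O\doteq\bigcup_jB(K_j,r_j),\qquad Z\doteq G\setminus O,\qquad r_*\doteq\min_jr_j\,.$$
Then $Z$ is compact, and $d_G\le2\rho$ on $\ov O$.

We first approximate $E$ by polygons. Cut off ${\bf 1}_E$ close to $\partial G$, mollify, and interpolate on a fine triangulation. This gives continuous piecewise affine functions $f_k$, compactly supported in $G$, with $f_k\to{\bf 1}_E$ in $L^1$ and $\limsup\int_Z|\nabla f_k|\le P(E;G)$. By the coarea formula we can select sets $E_k=\{f_k>\theta_k\}$, where $\theta_k\in\,]0,1[$ is not a value at a vertex, such that
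\begin{equation}\label{poly}
|E_k\,\Delta\,E|\to0,\qquad\qquad\limsup_{k\to\infty}\cH^1(Z\cap\partial E_k)\le P(E;G).
\end{equation}
Each $\partial E_k$ consists of finitely many disjoint simple closed polygonal curves in $G$. In steps {\bf 2--5} we assume that $E$ itself has this form, and write $p\doteq\cH^1(Z\cap\partial E)$.

\step2 We use polygonal chains with coefficients in $\Z_2$, so that a segment counted twice cancels. Every cycle $\gamma$ is the boundary of a unique bounded polygonal set $W(\gamma)$, made of the points with odd winding number. The function ${\bf 1}_{W(\gamma)}$ is locally constant off $\gamma$, and depends linearly on $\gamma$, mod~2.

Call $\gamma_0$ the union of the curves in $\partial E$ which do not meet $\ov O$. Along each of the other curves, start at a point of $\ov O$ and make a cut whenever the length traveled inside $O$ first reaches a multiple of $r_*$. We obtain a finite family $\mathcal E$ of arcs with endpoints in $\ov O$. Each $e\in\mathcal E$ has length at most $l_e+r_*$, where $l_e\doteq\cH^1(e\cap Z)$. Moreover,
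$$p~=~\cH^1(\gamma_0)+\sum_{e\in\mathcal E}l_e\,.$$
To each cut point $x$ assign an index $j(x)$ with $\hbox{dist}(x,K_{j(x)})\le r_{j(x)}$. We regard an arc with endpoints $x,y$ as an edge joining $j(x)$ and $j(y)$. Thus $\mathcal E$ becomes a graph on $\{1,\ldots,m\}$, possibly with loops and multiple edges.

Fix base points $z_j\in K_j$ and $0<\ve<r_*$. Join each cut point $x$ to $z_{j(x)}$ by a polygonal path $\pi_x$. This path goes straight to a nearest point of $K_{j(x)}$, and then continues inside the connected open set $B(K_{j(x)},\ve)$. The second part is omitted if $K_{j(x)}$ is a point. Then $\pi_x\subset\ov O$, and the length of $\pi_x$ inside $G'_\ve=\{d_{G'}>\ve\}$ is at most $r_{j(x)}$. For an arc $e$ with endpoints $x,y$, the chain $\hat e\doteq\pi_x+e+\pi_y$ therefore satisfies
\begin{equation}\label{edge}
\cH^1(\hat e\cap G'_\ve)~\le~l_e+2r_{j(x)}+2r_{j(y)}\,.
\end{equation}

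Call a set $S\subseteq\mathcal E$ {\bf even} if every vertex has even degree in $S$, with loops counted twice. In this case $\gamma(S)\doteq\sum_{e\in S}\hat e$ is a cycle. Every cut point occurs twice as an endpoint. Hence $\mathcal E$ is even, and
\begin{equation}\label{all}
\gamma_0+\gamma(\mathcal E)~=~\partial E.
\end{equation}

\step3 Construct a spanning forest $\mathcal F\subseteq\mathcal E$ by Kruskal's rule: examine the edges in order of increasing $l_e$, and keep an edge unless it closes a circuit with those already kept. Let $\mathcal R\doteq\mathcal E\setminus\mathcal F$. Each $e\in\mathcal R$ belongs to a circuit $S_e$ whose other edges $e'$ lie in $\mathcal F$ and satisfy $l_{e'}\le l_e$. Notice that $\mathcal R$ does not depend on $\ve$, $\sigma$ or $s$.

Now fix $4\rho\le\sigma\le s$, with $N\doteq N(\sigma,s)$ finite. If an arc $e$ meets $G_\sigma$, then along it $d_G$ rises from at most $2\rho$ to more than $\sigma$, and returns. Hence $l_e\ge2(\sigma-2\rho)\ge\sigma$. Consequently, for every edge in
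$$\mathcal R_\sigma~\doteq~\{e\in\mathcal R\,;~l_e<\sigma\},$$
the cycle $\gamma(S_e)$ does not meet $G_\sigma$. The characteristic function of $W(\gamma(S_e))$ is then constant on each of the $N$ components of $G_\sigma$ which meet $G_s$. These constants form a vector $v_e\in\Z_2^N$.

The span of these vectors has a basis consisting of at most $N$ of them. Hence $\sum_{e\in\mathcal R_\sigma}v_e$ equals the sum of at most $N$ of its terms. Calling $\mathcal D\subseteq\mathcal R_\sigma$ the set of all the other indices, we have
\begin{equation}\label{lin}
\sum_{e\in\mathcal D}v_e=0,\qquad\qquad\#(\mathcal R_\sigma\setminus\mathcal D)\le N.
\end{equation}

\step4 Adding sets of edges mod~2, define
$$S\doteq\mathcal E+\sum_{e\in\mathcal D}S_e\,,\qquad\qquad F_\ve\doteq G'\cap W\bigl(\gamma_0+\gamma(S)\bigr).$$
The set $S$ is even, and $S\cap\mathcal R=\mathcal R\setminus\mathcal D$. By (\ref{all}) and (\ref{lin}), $F_\ve$ coincides with $E$ on $G_s$. By (\ref{edge}),
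$$P(F_\ve;G'_\ve)~\le~p-\sum_{e\in\mathcal D}l_e+2\sum_jr_j\deg_S(j).$$

\step5 Let $\nu\doteq\#(\mathcal R\setminus\mathcal R_\sigma)$, and let $m'$ be the number of vertices with positive degree in $S$. Since $S\cap\mathcal F$ is a forest on these vertices, $\#S\le m'+N+\nu$. Each of these vertices has degree at least 2, because $S$ is even. Summing over them, we find
\begin{align*}
\sum_jr_j\deg_S(j)&\le~2\sum_jr_j+\rho\sum_j\bigl(\deg_S(j)-2\bigr)\\
&\le~2\rho+2\rho\,(\#S-m')~\le~2\rho\,(1+N+\nu).
\end{align*}
Along a sequence $\ve\to0$, the sets $F_\ve$ converge in $L^1(G')$. By lower semicontinuity,
\begin{equation}\label{key}
\psi_s(E)~\le~p-\sum_{e\in\mathcal D}l_e+4\rho\,(1+N+\nu).
\end{equation}

\step6 Since $\nu\le p/\sigma$, applying (\ref{key}) to the polygons in (\ref{poly}) proves (i).

For (ii), set $g_\sigma(l)\doteq-l$ if $l<\sigma$, and $g_\sigma(l)\doteq4\rho$ if $l\ge\sigma$. For a polygon $E$ we claim that
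$$\psi_{\kappa\sigma}(E)~\le~p+3\sigma N(\sigma,\kappa\sigma)+\sum_{e\in\mathcal R}g_\sigma(l_e).$$
If $N=1$, this follows from (\ref{lin}), (\ref{key}) and $8\rho\le2\sigma$. If $N=0$, the core is empty, so the left side is zero while the right side is nonnegative.

For $l\le4\rho$ one has $\int g_\sigma(l)\,d\mu(\sigma)=-l\le0$. For $l>4\rho$,
$$\int g_\sigma(l)\,d\mu(\sigma)~=~-l\cdot\frac{4\rho}l+4\rho\Bigl(1-\frac{4\rho}l\Bigr)~\le~0.$$
Integrating the claim gives (\ref{ext2}) for polygons, with $p$ in place of $P(E;G)$. The general case follows from (\ref{poly}) and Fatou's lemma. \qed

\section{Continuous dependence on the set}\label{s:4}

Let $G\subseteq G'$ and $\ell\doteq|G'|^{1/2}$. If $G_s\ne\emptyset$, then $B(G_s,s)\subseteq G'$, and the Brunn--Minkowski inequality yields $|G_s|^{1/2}+\sqrt\pi\,s\le\ell$. Therefore
\begin{equation}\label{BM}
G_s\ne\emptyset\qquad\Longrightarrow\qquad|G'\setminus G_s|~\ge~\sqrt\pi\,s\,\ell.
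\end{equation}

\begin{theorem}\label{t:main}
Let $G\subseteq G'\subset\R^2$ be any bounded open sets. Set $\ell\doteq|G'|^{1/2}$ and $s\doteq\sqrt{\ell\,\rho(G,G')}$. Then
$$0~\le~V(G')-V(G)~\le~75\,\ell\,|G'\setminus G_s|.$$
\end{theorem}

\noindent{\bf Proof.} {\bf 1.} The first inequality is in Lemma~\ref{l:mon}. Since $G_{s'}$ increases to $G_s$ as $s'\downarrow s$, it suffices to prove the second one with $s=\sqrt{\ell\rho}$, for every $\rho>\rho(G,G')$.

Set $b\doteq|G'\setminus G_s|$. If $G_s=\emptyset$ or $\rho>\ell/64$, then $b\ge\ell^2/5$ by (\ref{BM}). In this case (\ref{univ}) already gives $V(G')\le5\ell b$. We can thus assume
$$\sigma\doteq\frac s2\ge4\rho,\qquad\qquad s\le\frac b{\sqrt\pi\,\ell}\,.$$

\step2 Each component of $G_\sigma$ which meets $G_s$ contains a point where $d_G=3s/4$. The open disc of radius $s/4$ around this point lies in the same component, and outside $G_s$. Hence $N(\sigma,s)\le16b/(\pi s^2)$.

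\step3 Let $\Omega$ be an optimal slicing of $G$. By Lemma~\ref{l:sup}, $P(\Omega(t);G)\le3\ell$. From (\ref{ext1}) we obtain
$$\psi_s(\Omega(t))-P(\Omega(t);G)~\le~\frac s2+\frac{64\,b}{\pi\ell}+24s~\le~35\,\frac b\ell\,.$$
Since $b\le\ell^2$, Lemma~\ref{l:tr} applies with $\Lambda=38\ell$. It yields $V(G')\le V(G)+35\ell b+39\ell b$. \qed

The first application concerns sets which need not be nested.

\begin{corollary}\label{c:haus}
Let $G,G'$ be nonempty bounded open sets with area at most $\ell^2$, whose complements have at most $m$ components. Set $\delta\doteq d_H(\partial G,\partial G')$. Then
\begin{equation}\label{haus}
|V(G')-V(G)|~\le~75\,\ell\,\Bigl(|G\,\Delta\,G'|+\bigl|G\setminus G_{\delta+\sqrt{m\ell\delta}}\bigr|\Bigr).
\end{equation}
For fixed $G,m,\ell$, the last term tends to zero with $\delta$. If $\partial G$ is a union of $k$ curves with total length at most $L$, and $\delta\le1$, then
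\begin{equation}\label{hold}
|V(G')-V(G)|~\le~C(m,\ell,k,L)\,\bigl(|G\,\Delta\,G'|+\sqrt\delta\,\bigr).
\end{equation}
\end{corollary}

\noindent{\bf Proof.} Let $H\doteq G\cap G'$. Every point of $\partial H\subseteq\partial G\cup\partial G'$ lies within distance $\delta$ of both $\partial G$ and $\partial G'$. Using the complementary components as the sets $K_j$, we see that $\rho(H,G)$ and $\rho(H,G')$ are at most $m\delta$. Moreover, $H\setminus H_s\subseteq G\setminus G_{s+\delta}$. By Theorem~\ref{t:main}, both $V(G)-V(H)$ and $V(G')-V(H)$ lie between zero and the right side of (\ref{haus}). This proves (\ref{haus}). The bound (\ref{hold}) follows from $|B(\partial G,t)|\le2Lt+k\pi t^2$. \qed

Next we consider the perturbations (\ref{near}), where nothing is assumed about the topology of $G'$. The following notion is borrowed from the theory of rational approximation \cite{V}.

\begin{definition}
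Let $U_1,U_2,\ldots$ be the components of $\R^2\setminus\ov G$. The {\bf inner boundary} of $G$ is
$\partial_{in}G\doteq\partial G\setminus\bigcup_j\partial U_j$.
\end{definition}

The inner boundary is empty for every Jordan domain, and for every set which is locally the subgraph of a continuous function. In particular, part (i) below applies to all strongly Lipschitz domains.

\begin{theorem}\label{t:cont}
Let $G\subset\R^2$ be a bounded open set.
\begin{itemize}
\item[(i)] If $|\partial G|=0$ and $\cH^1(\partial_{in}G)=0$, then $V$ is continuous at $G$.
\item[(ii)] Assume that $\partial G$ is a finite union of rectifiable curves. Then $V$ is continuous at $G\cap D$ for every open disc $D$ if and only if $\cH^1(\partial_{in}G)=0$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof.} {\bf 1.} By Lemma~\ref{l:mon}, $V$ is continuous at $G$ if and only if $V(B(G,r))\to V(G)$ as $r\to0$.

To prove (i), fix $\ve>0$. For each $j$, joining finitely many points of $U_j$ by paths, construct a compact connected set $K_j\subset U_j$ with $\partial U_j\subset B(K_j,2^{-j}\ve)$. Cover $\partial_{in}G$ with open discs whose radii have sum less than $\ve$. Finitely many of these neighborhoods and discs cover the compact set $\partial G$. For $r$ small, the finitely many sets $K_j$ involved do not meet $B(G,r)$, and hence $\rho(G,B(G,r))\le2\ve$.

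Thus $\rho(G,B(G,r))\to0$ as $r\to0$. Since $|B(G,r)\setminus G_s|\to|\partial G|=0$ as $r,s\to0$, Theorem~\ref{t:main} yields (i).

The sets $U_j$ and $\R^2\setminus\ov D$ are connected and lie in the exterior of $G\cap D$. Hence $\partial_{in}(G\cap D)\subseteq\partial_{in}G$, and the ``if'' part of (ii) follows from (i).

\step2 For the converse, assume $\cH^1(\partial_{in}G)>0$. The Borel set $Y\doteq\bigcup_j\partial U_j$ has finite length, so it has density zero at $\cH^1$-a.e.\ point outside $Y$. We can thus find $x\in\partial_{in}G$ and a Lipschitz curve $\gamma$ in $\partial G$, passing through $x$ at an interior time with nonzero derivative, such that the discs $D\doteq B(x,\ve)$ satisfy
$$\eta~\doteq~\cH^1(Y\cap D)~=~o(\ve)\qquad\hbox{as }\ve\to0.$$
An arc of $\gamma$ crosses $D$ within distance $o(\ve)$ of its tangent line at $x$. Every component of $G\cap D$ therefore has area at most $(\frac12+o(1))|D|$. By subadditivity and (\ref{univ}),
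\begin{equation}\label{half}
V(G\cap D)~\le~\bigl(2^{-1/2}+o(1)\bigr)|D|^{3/2}.
\end{equation}

\step3 Every circle in $D$ centered at $x$ meets $\gamma$. If such a circle misses $Y$, then by connectedness it misses every $U_j$. The radii of the circles which meet $Y$ form a set of measure at most $\eta$. Hence $|D\setminus\ov G|\le2\pi\ve\eta$.

Let $r>0$, let $D'$ be a smaller concentric disc, and set $H\doteq D'\cap B(G\cap D,r)$. The compact set $\ov{D'}\setminus B(G\cap D,r)$ does not meet $\ov G$. It is thus contained in a union $U$ of finitely many $U_j$, and $P(U;D')\le\eta$. The open sets $H$ and $U$ cover $D'$. Therefore, for every $E\subseteq H$,
$$P(E\setminus U;D')~=~P(E\setminus U;H)~\le~P(E;H)+\eta.$$
We apply Lemmas~\ref{l:sup} and \ref{l:tr} to $H\subseteq D'$, with core $D'\setminus U$. This gives
$$V(D')~\le~V(H)+\eta|D|+\bigl(4|D|^{1/2}+\eta\bigr)\,2\pi\ve\eta~\le~V\bigl(B(G\cap D,r)\bigr)+o(\ve^3),$$
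uniformly in $r$ and $D'$. According to \cite[Appendix]{BCM}, $V(D)=\frac2{3\sqrt\pi}(1+\log4)|D|^{3/2}$, and this constant exceeds $0.89$. Letting $D'$ increase to $D$, we obtain
$$\inf_{r>0}V\bigl(B(G\cap D,r)\bigr)~\ge~\bigl(0.89-o(1)\bigr)|D|^{3/2}.$$
In view of (\ref{half}), for $\ve$ small $V$ is not continuous at $G\cap D$. \qed

\section{Domains without bottlenecks}\label{s:5}

When the set has no narrow passages, a better rate is available.

\begin{theorem}\label{t:neck}
Let $G\subseteq G'$ be bounded open sets, $\ell\doteq|G'|^{1/2}$, $\rho>\rho(G,G')$ and $\kappa\ge1$. Assume that, for every $\sigma\ge4\rho$, the set $G_{\kappa\sigma}$ meets at most one component of $G_\sigma$. Then
$$V(G')-V(G)~\le~11\,\ell\int_{G'}\min\Bigl\{1,\,\frac{4\kappa\rho}{d_G(x)}\Bigr\}\,dx.$$
\end{theorem}

\noindent{\bf Proof.} Let $\Omega$ be an optimal slicing of $G$. For $\sigma\ge4\rho$ set $b(\sigma)\doteq|G'\setminus G_{\kappa\sigma}|$. If $G_{\kappa\sigma}\ne\emptyset$, then $\sigma\le\ell$, and (\ref{ext1}) with Lemma~\ref{l:sup} gives
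$\psi_{\kappa\sigma}(\Omega(t))\le6\ell+2\sigma\le8\ell$. Otherwise $\psi_{\kappa\sigma}=0$. In both cases Lemma~\ref{l:tr} yields
$$V(G')~\le~\int_0^T\psi_{\kappa\sigma}(\Omega(t))\,dt+9\ell\,b(\sigma).$$
By (\ref{BM}), $3T\sigma N(\sigma,\kappa\sigma)\le2\ell\,b(\sigma)$. Integrating w.r.t.\ $\mu$ and using (\ref{ext2}), we get
$$V(G')-V(G)~\le~11\ell\int b\,d\mu~=~11\ell\int_{G'}\mu\bigl(\{\sigma\,;~\kappa\sigma\ge d_G(x)\}\bigr)\,dx.$$
This is the stated bound. \qed

A bounded domain $U$ is a {\bf John domain} if there are a center $x_0\in U$ and $c\in\,]0,1]$ such that every $x\in U$ is joined to $x_0$ by a curve $\gamma$, parameterized by arc length from $x$, with $d_U(\gamma(t))\ge ct$.

\begin{corollary}\label{c:john}
Let $G$ be a John domain whose boundary is covered by the boundaries of finitely many John domains $U_1,\ldots,U_m$, disjoint from $G$. Assume $|B(\partial G,s)|\le C_0s^\alpha$ for all $s\le1$, where $0<\alpha\le1$. Then there is a constant $C$ such that, for $r$ small, (\ref{near}) implies
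$$|V(G')-V(G)|~\le~\begin{cases}C\,r^\alpha&\hbox{if }\alpha<1,\\ C\,r|\log r|&\hbox{if }\alpha=1.\end{cases}$$
\end{corollary}

\noindent{\bf Proof.} {\bf 1.} Let $c$ be a common John constant, and $\kappa\doteq(1+c)/c$. Along a John curve from $x\in G$ one has $d_G(\gamma(t))\ge\max\{ct,\,d_G(x)-t\}\ge d_G(x)/\kappa$. Hence $G_{\kappa\sigma}$ meets at most one component of $G_\sigma$, for every $\sigma>0$. Since $d_{G_r}=(d_G-r)_+$, the set $G_r$ has the same property for $\sigma\ge r$, with constant $2\kappa$.

\step2 Choosing $K_j=\ov U_j$, we get $\rho(G_r,G)\le mr$. Next, for $r$ small, let $K_j$ be the component of $\{d_{U_j}\ge r\}$ containing the center of $U_j$. It does not meet $B(G,r)$, and by the John condition every point of $\ov U_j$ is within distance $r/c$ from it. Hence $\rho(G,B(G,r))\le mr/c$.

Applying Theorem~\ref{t:neck} to both pairs, with $\rho=2mr/c$, we find
$$V(B(G,r))-V(G_r)~\le~C_1\int_{B(G,r)}\min\Bigl\{1,\frac r{d_G}\Bigr\}dx~\le~C_2\,r\int_r^\infty\frac{\min\{s^\alpha,1\}}{s^2}\,ds.$$
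The result follows by monotonicity. \qed

The geometric assumption holds for every bounded quasidisc; see \cite{NV}. For the von Koch snowflake one obtains the rate $r^\alpha$ with $\alpha=2-\log4/\log3$.

\begin{remark}{\rm
For a strongly Lipschitz domain the logarithm can be removed, by tracking constants in the deformation argument of \cite{BCM}. Let $\Phi_t$ be the flow of a smooth, compactly supported, outward transversal vector field. In a boundary chart, the height above the graph is comparable to the signed distance from $\partial G$. Near $\partial G$, it increases along trajectories at a uniformly positive rate. Hence $B(G,r)\subseteq\Phi_{Cr}(G_r)$ for some $C$ and all small $r$. Since $\Phi_{Cr}$ multiplies lengths and areas by $1+O(r)$, it follows that $V(B(G,r))-V(G_r)=O(r)$.}
\end{remark}

\section{Counterexamples}\label{s:6}

We start with a lower bound, which applies when additional area is attached firmly enough to the unit square $Q\doteq\,]0,1[^2$.

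\begin{lemma}\label{l:low}
There is an absolute constant $c>0$ with the following property. Let $G'\supseteq Q$ be a bounded open set with $|G'|\le1.05$, and let $\eta>0$. Assume that every set $A\subseteq G'$ with finite perimeter in $G'$ satisfies
\begin{equation}\label{lock}
2\sqrt{\pi|A\cap Q|}~\le~P(A;G')+\frac1{10}+\frac{|A\setminus Q|+P(A;G'\setminus Q)}\eta\,.
\end{equation}
Then $V(G')\ge V(Q)+c\eta$.
\end{lemma}

\noindent{\bf Proof.} We use Lemma~\ref{l:mon} and its notation, for the pair $Q\subseteq G'$. Set $X\doteq V(G')-V(Q)$ and $A_\tau\doteq E_{1-\tau}\setminus E_\tau$, for $0<\tau<1/2$.

For a.e.\ $x\in A_\tau$, the area of $\Omega(u(x))\cap Q$ lies in $[\tau,1-\tau]$. The relative isoperimetric inequality in $Q$ then gives $p(u(x))\ge c_1\sqrt\tau$, with $c_1>0$ absolute. By (\ref{mon}), $|A_\tau\setminus Q|\le X/(c_1\sqrt\tau)$.

The perimeter measure of $A_\tau$ is bounded by the sum of those of $E_\tau$ and $E_{1-\tau}$. Integrating (\ref{lock}) with $A=A_\tau$, and using Lemma~\ref{l:mon} again, we obtain
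$$\frac{2\sqrt\pi}3~=~\int_0^{1/2}2\sqrt{\pi(1-2\tau)}\,d\tau~\le~V(G')+\frac1{20}+\Bigl(\frac{\sqrt2}{c_1}+1\Bigr)\frac X\eta\,.$$
The left side exceeds $1.18$, while $V(G')\le1.05^{3/2}<1.08$. \qed

The first example is a variant of the classical ``rooms and passages'' domains.

\begin{example}[the square root is optimal]{\rm
For $n$ large, set $a\doteq1/(n^2-2)$ and $h\doteq na$. The square $Q^+\doteq\,]-a,1+a[^2$ has side $nh$. Along each of its sides, on the outside, place a row of $n$ open squares of side $h$, called rooms. Let $G$ be the union of $Q^+$ and the $4n$ rooms. In the wall between each room and $Q^+$, choose one open edge of the grid $a\Z^2$ as a door. Let $G'$ be the union of $G$ and all the doors.

Both complements are connected, $\partial G$ is a curve of uniformly bounded length, and
$$|G'\setminus G|=0,\qquad\rho(G,G')\le d_H(\partial G,\partial G')=\frac a2\,,\qquad|G\setminus G_t|\le Ct\quad\hbox{for all }t>0,$$
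with $C$ independent of $n$. We claim that, for some $c'>0$ and all large $n$,
\begin{equation}\label{sharp}
V(G')-V(G)~\ge~c'\sqrt a.
\end{equation}
Hence $\sqrt\delta$ in (\ref{hold}) cannot be replaced by $o(\sqrt\delta)$. Likewise, (\ref{main}) fails for every width $s=o(\sqrt\rho)$, whatever the constant.

By scaling and subadditivity, $V(G)\le(1+2a)^3V(Q)+4nh^3=V(Q)+O(n^{-2})$. Since $|G'|\to1$, the claim will follow from Lemma~\ref{l:low} once (\ref{lock}) is checked with $\eta=1/(4n)$.

A cell $\Gamma$ is the union of a room $R$, its door, and the adjacent open $h\times a$ rectangle $S\subset Q^+\setminus Q$. The averages of ${\bf 1}_A$ over two grid squares, joined by a common open side in $\Gamma$, differ by at most $1/a$ times the perimeter of $A$ in the open rectangle they form. Any two grid squares of $\Gamma$ are connected by a chain of such steps, without repetitions. Their averages thus differ by at most $2P(A;\Gamma)/a$. Therefore
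$$\frac{|A\cap S|}{ha}~\le~\frac{|A\cap R|}{h^2}+\frac{2P(A;\Gamma)}a\,.$$
We multiply by $h$ and sum over the cells. Each point lies in at most two cells, while $h/a=n$ and $1/h\le n$. Hence
$$\frac{|A\cap(Q^+\setminus Q)|}a~\le~4n\bigl(|A\setminus Q|+P(A;G'\setminus Q)\bigr).$$
On the other hand, the Sobolev inequality $2\sqrt\pi\,\|f\|_{L^2}\le|Df|(\R^2)$, applied to the function $f=\min\{1,d_{Q^+}/a\}\,{\bf 1}_A$, gives
$$2\sqrt{\pi|A\cap Q|}~\le~P(A;G')+\frac{|A\cap(Q^+\setminus Q)|}a\,.$$
This proves (\ref{lock}), and hence (\ref{sharp}).}
\end{example}

\begin{example}[a boundary with positive area]{\rm
The assumption $|\partial G|=0$ cannot be dropped from Theorem~\ref{t:cont}(i). Let $\mathcal C\subset\,]0,1[$ be a compact nowhere dense set with measure at least $39/40$, and let $\eta\doteq1/200$. Attach to each side of $\ov Q$, on the outside, a copy of the comb $\mathcal C\times[0,\eta]$. Call $K$ the resulting compact set.

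For $0<r\le\eta$, the set $G'=B(K,r)$ has area less than $1.05$ and satisfies (\ref{lock}). Indeed, along a.e.\ tooth of a comb, the trace of ${\bf 1}_A$ from inside $Q$ is bounded by the average of ${\bf 1}_A$ on the tooth, plus its variation on the closed tooth. Integrating over the teeth, we get
$$P(A\cap Q;\R^2)~\le~P(A;Q)+\frac4{40}+\frac{|A\setminus Q|}\eta+P(A;G'\setminus Q),$$
and (\ref{lock}) follows from the isoperimetric inequality.

Now let $G$ be the union of $Q$ and a sequence of open discs with total area $\ve$. We choose the discs so that their closures are disjoint from each other and from $K$, and accumulate exactly on $\partial K$. The exterior of $G$ is connected and has boundary $\partial G$, so $\partial_{in}G=\emptyset$. However, $K\subset\ov G$, and therefore
$$V(G)\le V(Q)+\ve^{3/2},\qquad\qquad V(B(G,r))\ge V(Q)+c\eta\quad\hbox{for all }r>0.$$
For $\ve$ small, $V$ is not continuous at $G$.}
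\end{example}

\begin{example}[many holes]{\rm
The continuity in Corollary~\ref{c:haus} fails without a bound on $m$. Let $G$ be obtained by cutting $Q$ into $k$ equal strips. For $k$ large, $V(G)\le k^{-1/2}<V(Q)$. Let $G'$ be $Q$ minus a finite $\delta$-dense subset of the cuts. Then $|G\,\Delta\,G'|=0$ and $d_H(\partial G,\partial G')\le\delta$. Yet $\rho(G',Q)=0$, so that $V(G')=V(Q)$ by Theorem~\ref{t:main}.}
\end{example}

\section{Appendix: perimeter and length of the relative boundary}

In \cite{BCM} the cost is written with $\cH^1(G\cap\partial\Omega(t))$. We check that the infimum is still $V(G)$ if $\partial$ is read as the topological boundary. One inequality is clear, because $P(E;G)\le\cH^1(G\cap\partial E)$.

For the other, let $u$ be an optimal arrival time, and set $p(t)\doteq P(\{u<t\};G)$. By \cite[Theorem 3.9]{AFP} there are $u_n\in C^\infty(G)$ with $u_n\to u$ in $L^1$ and $\int_G|\nabla u_n|\to V(G)$. For every $t$, the sets $\{u_n<t\}$ converge in $L^1$ to $\{u<t\}$. Their perimeters $p_n(t)$ satisfy $\liminf p_n\ge p$ and $\limsup\int_0^Tp_n\le\int_0^Tp$. Hence $p_n\to p$ in $L^1$, and a.e.\ along a subsequence.

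As in Lemma~\ref{l:tr}, choose times $t_1,\ldots,t_k$ with spacing $h=T/k$ and $h\sum p(t_i)\le V(G)$. The admissible shifts have positive measure. By Sard's theorem we can thus also require that each $t_i$ is a regular value of every $u_n$, and that $p_n(t_i)\to p(t_i)$. Join the sets
$$\emptyset~\subseteq~\{u_n<t_1\}~\subseteq~\cdots~\subseteq~\{u_n<t_k\}~\subseteq~G$$
by the construction in Lemma~\ref{l:int}. Since their relative boundaries are smooth, for a.e.\ $z$ the bound (\ref{two}) also holds for the lengths of the topological boundaries of $W_z^\pm$ in $G$. As $n\to\infty$, the upper limit of the resulting costs is at most $V(G)+(k+1)h^{3/2}$. Letting $k\to\infty$ completes the argument.

\end{document}
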